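\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Logarithmic Regret for the Upper Credible Limit
Algorithm in Gaussian Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret theorem of Reverdy,
Srivastava, and Leonard for the upper credible limit (UCL) algorithm. Their
published proof overlooked the dependence between rewards and sample sizes.
Their correction relies on a self-normalized concentration inequality, changes
the algorithm, and leaves the lower order terms unspecified. We prove a bound
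that implies both the corrected theorem and the published one, the latter for
the original algorithm, with the original constants, at every horizon. The proof
compares two credible limits with a fixed level and sums the resulting
probabilities into second moments. Its only Gaussian estimate is Mills'
inequality. The same argument shows that the original algorithm attains the
Lai--Robbins constant for every uncorrelated Gaussian prior.
\end{abstract}

\section{Introduction}

Picture a commuter who is learning which of several routes to work is fastest.
She drops a route after a few slow trips and returns to one that has been quick.
After a month she has an average travel time for each route, but the number of
trips behind each average was decided by the trips themselves. Error bars
designed for a fixed sample size need not apply to such data.

The same feedback arises in the multi-armed bandit problem, in which a
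decision-maker repeatedly chooses among options with unknown mean rewards. Lai
and Robbins~\cite{LR85} proved that a policy that is efficient on all instances
must try each inferior option a logarithmic number of times. Katehakis and
Robbins~\cite{KR95} studied a simple index policy for Gaussian rewards, and Auer
\emph{et al.}~\cite{ACF02} obtained logarithmic bounds at every horizon for
bounded rewards.

On the Bayesian side, Kaufmann \emph{et al.}~\cite{KCG12} proposed using a
posterior quantile as the index. Reverdy \emph{et al.}~\cite{RSL14} developed
this idea for Gaussian rewards into the UCL algorithm, the basis of their model
of human decision-making. Their main theorem bounds its regret when the posterior
tail probability at time $t$ is proportional to $1/t$. They later noted that the
proof treats a random sample size as though it were fixed. Their
repair~\cite[Appendix~G]{RSL14}, also used in~\cite{RSL21}, invokes an inequality
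of Garivier and Moulines~\cite{GM08} and replaces $1/t$ by $1/t^a$ with $a>4/3$.
Srivastava \emph{et al.}~\cite{SRL15} studied the algorithm with general priors.
Kaufmann~\cite{K18} proved asymptotic optimality, for exponential families and
general priors, of a variant with clipped empirical means and tail probability
$1/(t\log^c t)$, $c\ge7$.

Two devices from the frequentist literature are closest to the present work. One
is to compare the indices with a fixed level below the best mean. Cowan
\emph{et al.}~\cite{CHK18} use it, following~\cite{KR95}, and Lattimore and
Szepesv\'ari~\cite[Theorem~8.1]{LS20} present it in the two-case form that we
adopt. The other is to sum Gaussian tail probabilities over the sample size into
a second moment. Ren and Zhang~\cite[Lemma~8 and proof of Theorem~1]{RZ24} use
it, together with a boundary crossing estimate for Brownian motion, to analyze an
index tuned to a known horizon. We claim neither device as new.

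This paper makes three contributions. First, we show that these two devices
together are a complete proof: no cutoff on the sample size, martingale, or
boundary crossing estimate is needed. Second, we show that this proof recovers
the theorem of~\cite{RSL14} exactly as it was published. We know of no earlier
valid proof of that statement. Third, we extend the argument to obtain the
optimal leading constant for all uncorrelated priors.

Section~II recalls the algorithm and the bounds to be proved. Section~III states
the results and compares the proof with earlier ones, and Section~IV concludes.
The Appendix contains the proofs in full.

\section{A review of the UCL algorithm}

\subsection{Gaussian rewards and regret}

There are $N\ge2$ arms. The $n$th selection of arm $j$ returns a reward
$X_{j,n}\sim\mathcal N(m_j,\sigma_s^2)$. The rewards are independent, the means
are unknown, and $\sigma_s>0$ is known. Fix an arm $i^*$ with the largest mean,
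let $\Delta_i=m_{i^*}-m_i$, and call arm $i$ \emph{suboptimal} if $\Delta_i>0$.
Let $n_i^T$ count the selections of arm $i$ at times $1,\dots,T$. The cumulative
expected regret is
\begin{equation}\label{eq:regret}
\sum_{t=1}^T R_t=\sum_{i:\,\Delta_i>0}\Delta_i\,\E[n_i^T].
\end{equation}
Throughout, $Z$ is a standard Gaussian random variable with density $\varphi$ and
distribution function $\Phi$, and $x_+=\max\{x,0\}$.

\subsection{The deterministic UCL algorithm}

Let $K=\sqrt{2\pi e}=4.13\ldots$, fix $a\ge1$, and set
\[
\alpha_t=\frac{1}{Kt^a},\qquad q_t=\Phi^{-1}(1-\alpha_t).
\]
The sequence $q_t$ is positive and increases to $+\infty$. An uncorrelated prior
treats the means as independent $\mathcal N(\mu_j^0,\sigma_0^2)$ variables. Let
$\delta=\sigma_s/\sigma_0$. If arm $j$ has been selected $n$ times before time
$t$, its upper credible limit is the posterior quantile
\begin{equation}\label{eq:ucl}
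Q_j^t=\frac{\delta^2\mu_j^0+X_{j,1}+\dots+X_{j,n}}{\delta^2+n}
+\frac{\sigma_s q_t}{\sqrt{\delta^2+n}}.
\end{equation}
At time $t$ the algorithm selects an arm that maximizes $Q_j^t$, with ties broken
arbitrarily.

The \emph{uninformative prior} is the limiting case $\sigma_0=+\infty$,
$\delta=0$. An unsampled arm then has $Q_j^t=+\infty$, so the first $N$
selections visit each arm once. For $n\ge1$, equation~\eqref{eq:ucl} becomes
\begin{equation}\label{eq:index}
Q_j^t=m_j+\frac{\sigma_s}{\sqrt n}\,(Z_{j,n}+q_t),\qquad\text{where}\quad
Z_{j,n}=\frac{1}{\sigma_s\sqrt n}\sum_{k=1}^n (X_{j,k}-m_j).
\end{equation}
The variable $Z_{j,n}$ is defined whether or not arm $j$ is ever selected $n$
times, and it is standard Gaussian for each fixed $n$.

\subsection{The published and the corrected regret bounds}

Both versions of the main theorem of~\cite{RSL14} concern the uninformative prior
and a suboptimal arm $i$. The published version~\cite[Theorem~2]{RSL14} asserts
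that, for $a=1$, $\beta\ge1.02$, and $T\ge2$,
\begin{equation}\label{eq:published}
\E[n_i^T]\le\frac{4\beta^2\sigma_s^2}{\Delta_i^2}
\big(1+2\log T-\log2-\log\log T\big)+1+\frac2K(1+\log T).
\end{equation}
At $T=1$ the right side is infinite. The corrected
version~\cite[Appendix~G]{RSL14} asserts that, for $a>4/3$,
\begin{equation}\label{eq:corrected}
\E[n_i^T]\le\frac{8a\sigma_s^2}{\Delta_i^2}\log T+o(\log T).
\end{equation}
Each version also includes the regret bound obtained by substitution
in~\eqref{eq:regret}.

\section{Regret analysis of the UCL algorithm}

\subsection{Regret with an uninformative prior}

A single explicit bound covers both versions.

\begin{theorem}[\bit{Regret with an uninformative prior}]\label{thm:main}
Run the deterministic UCL algorithm with the uninformative prior and any $a\ge1$.
Then, for every suboptimal arm $i$ and every $T\ge4$,
\begin{equation}\label{eq:main}
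\E[n_i^T]\le1+\frac{9\sigma_s^2}{4\Delta_i^2}
\big((2a+1)\log T+1-\log2\big).
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~A.
\end{proof}

\begin{corollary}[\bit{The published and the corrected bounds}]\label{cor:both}
With the uninformative prior,
\begin{enumerate}
\item the bound~\eqref{eq:corrected} holds for every $a\ge1$, with a constant in
place of $o(\log T)$;
\item the bound~\eqref{eq:published} holds for $a=1$ and every $T\ge2$;
\item the corresponding bounds on the cumulative expected regret hold.
\end{enumerate}
\end{corollary}
\begin{proof}
The constants are compared in Appendix~B.
\end{proof}

\begin{remark}[\bit{Comparison with earlier proofs}]
The proof in~\cite[Appendix~G]{RSL14} bounds the probability that $Q_{i^*}^t$
falls below $m_{i^*}$ itself. Every fixed sample size contributes $\alpha_t$ to a
union bound for this event, so that proof turns to the peeling inequality
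of~\cite{GM08}, along with upper and lower bounds on $q_t$. At a level strictly
below $m_{i^*}$, all sample sizes together contribute only a constant multiple of
$\alpha_t$, and the union bound suffices.

The proof in~\cite[Theorem~8.1]{LS20}, written for a different index, uses such a
level. It then applies Chernoff bounds in two separate computations: a cutoff and
a Gaussian integral for the suboptimal arm, and a geometric series for the
optimal arm. It can be adapted to $a>1$. For $a=1$, however, its estimate for the
optimal arm is proportional to $\sum_{t\le T}e^{-q_t^2/2}$, which has order
$(\log T)^{3/2}$. Here the one-line inequality~\eqref{eq:count} replaces both
computations and avoids this loss.

The proof in~\cite[Theorem~1]{RZ24} contains the second moments that we use. It
also conditions on the minimum of the index of the optimal arm, integrates by
parts, and requires an estimate of the probability that Brownian motion crosses a
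square-root boundary. A fixed level removes these three steps, at the price of
larger finite-time constants.
\end{remark}

\begin{remark}[\bit{Stochastic arm selection}]
The stochastic UCL algorithm of~\cite{RSL14} selects arm $j$ with probability
proportional to $\exp(Q_j^t/\upsilon_t)$, where
$\upsilon_t=\min_{j\ne k}|Q_j^t-Q_k^t|/(2\log t)$. We take it to visit unsampled
arms first and to select a maximizer when $\upsilon_t=0$. Appendix~A counts,
without change, the first selection of arm $i$ and all later ones with
$Q_i^t\ge Q_{i^*}^t$. When $Q_i^t<Q_{i^*}^t$, the conditional probability of
selecting arm $i$ is at most $\exp(-(Q_{i^*}^t-Q_i^t)/\upsilon_t)\le t^{-2}$.
Hence~\eqref{eq:main} and~\eqref{eq:published} hold for this algorithm with
$\pi^2/6$ added, which recovers~\cite[Theorem~7]{RSL14}.
\end{remark}

\subsection{Asymptotic regret with any uncorrelated prior}

Moving the level toward $m_{i^*}$ improves the leading constant, and the
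Cauchy--Schwarz inequality accommodates an informative prior. The next result is
a supplement and is not used above.

\begin{theorem}[\bit{Asymptotic regret with any uncorrelated prior}]
\label{thm:sharp}
Run the deterministic UCL algorithm with $a\ge1$, any prior means, and any
$\sigma_0\in(0,+\infty]$. Then every suboptimal arm $i$ satisfies
\[
\limsup_{T\to\infty}\frac{\E[n_i^T]}{\log T}\le\frac{2a\sigma_s^2}{\Delta_i^2}.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~C.
\end{proof}

\begin{remark}[\bit{Optimality and bad priors}]
For $a=1$ the constant equals the lower bound of~\cite{LR85}. In particular, the
super-logarithmic regret that~\cite[Remark~5]{RSL14} associates with a confident
but inaccurate prior can only be transient. The transient may be long, since our
remainder term contains the factor $e^{\zeta^2/2}$, where
$\zeta=\max_j|\mu_j^0-m_j|/\sigma_0$.
\end{remark}

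\section{Conclusions}

We derived the regret theorem for the UCL algorithm from a two-case split, a
counting inequality, and Mills' inequality. The theorem is true as it was first
published, and the algorithm needs no modification. Its original tuning is also
asymptotically optimal for every uncorrelated prior.

The argument uses two features of the algorithm: each credible limit depends on
the rewards of one arm only, and each decision produces one sample. Correlated
priors lack the first feature, and the block algorithms of~\cite{RSL14} lack the
second. Equally short proofs for those settings would be of interest.

\section*{Appendix}

\subsection*{A. Proof of the regret bound with an uninformative prior}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For real $y$ and $c>0$, at most $y_+^2/c^2$ integers $n\ge1$ satisfy
$y\ge c\sqrt n$. Taking expectations, every random variable $Y$ obeys
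\begin{equation}\label{eq:count}
\sum_{n\ge1}\Prob(Y\ge c\sqrt n)\le\frac{\E[Y_+^2]}{c^2}.
\end{equation}

Set $c=\Delta_i/(3\sigma_s)$ and $\theta=m_i+2c\sigma_s=m_{i^*}-c\sigma_s$.
Consider a selection of arm $i$, other than the first, at a time $t\le T$. Every
arm has already been sampled, so $t\ge3$ and~\eqref{eq:index} applies. There are
two cases.
\begin{itemize}
\item If $Q_i^t\ge\theta$, then $Z_{i,n}+q_T\ge2c\sqrt n$ for $n=n_i^{t-1}$,
because $q_T\ge q_t$. Different selections of arm $i$ have different values
of $n$.
\item If $Q_i^t<\theta$, then $Q_{i^*}^t\le Q_i^t<\theta$, so
$-Z_{i^*,n}-q_t\ge c\sqrt n$ for some $n\ge1$.
\end{itemize}
Thus, on every sample path,
\[
n_i^T\le1+\sum_{n\ge1}\ind\big(Z_{i,n}+q_T\ge2c\sqrt n\big)
+\sum_{t=3}^T\sum_{n\ge1}\ind\big(-Z_{i^*,n}-q_t\ge c\sqrt n\big).
\]
Every sample size on the right is deterministic, so each $Z_{i,n}$ and each
$-Z_{i^*,n}$ has the law of $Z$. Taking expectations and
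applying~\eqref{eq:count} gives
\begin{equation}\label{eq:moments}
\E[n_i^T]\le1+\frac{1}{4c^2}
\Big(1+q_T^2+4\sum_{t=3}^T\E\big[(Z-q_t)_+^2\big]\Big),
\end{equation}
where we used $\E[(Z+q_T)_+^2]\le\E[(Z+q_T)^2]=1+q_T^2$.

Both remaining terms are bounded by Mills' inequality,
\[
x\,(1-\Phi(x))\le\int_x^\infty z\varphi(z)\,\mathrm dz=\varphi(x),\qquad x>0.
\]
At $x=q_t$ it reads $q_t\alpha_t\le\varphi(q_t)$. Integration by parts and $K>4$
then give
\begin{equation}\label{eq:tail}
\E\big[(Z-q_t)_+^2\big]=(1+q_t^2)\,\alpha_t-q_t\varphi(q_t)
\le\alpha_t\le\frac1{4t}.
\end{equation}
At $x=\sqrt{2a\log T}$, where $x^2\ge2\log4>e$, it gives
$1-\Phi(x)\le T^{-a}/\sqrt{2\pi e}=\alpha_T$. Hence
\begin{equation}\label{eq:quantile}
q_T^2\le2a\log T.
\end{equation}
Substituting~\eqref{eq:tail}, \eqref{eq:quantile}, and
$\sum_{t=3}^T1/t\le\log T-\log2$ in~\eqref{eq:moments} yields~\eqref{eq:main}.
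\end{proof}

\subsection*{B. Proof of the published and the corrected bounds}

\begin{proof}[Proof of Corollary~\ref{cor:both}]
The first statement follows from~\eqref{eq:main}, since $9(2a+1)/4<8a$ for
$a\ge1$.

For the second, let $L=\log T>0$. From $\log(L/3)\le L/3-1$, $\log6<1.8$, and
$4\beta^2>4.1$, we get
\[
4\beta^2(1+2L-\log2-\log L)\ \ge\ 4.1\Big(0.2+\frac53L\Big)
\ \ge\ 0.7+6.75L\ \ge\ \frac94(3L+1-\log2).
\]
So~\eqref{eq:main} implies~\eqref{eq:published} for $T\ge4$, and the first term
of~\eqref{eq:published} is positive for all $T\ge2$. The first two selections are
distinct arms, so $n_i^2\le1$ and $n_i^3\le2<1+2(1+\log3)/K$. This settles $T=2$
and $T=3$.

The third statement follows by substitution in~\eqref{eq:regret}.
\end{proof}

\subsection*{C. Proof of the asymptotic bound with any uncorrelated prior}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\zeta_j=(\mu_j^0-m_j)/\sigma_0$, read as $0$ if $\sigma_0=+\infty$, and let
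$\zeta=\max_j|\zeta_j|$. For $n\ge1$, equation~\eqref{eq:ucl} can be written as
\[
Q_j^t=m_j+\frac{\sigma_s}{\sqrt{\delta^2+n}}\,(W_{j,n}+q_t),\qquad
W_{j,n}=\frac{\delta\zeta_j+\sqrt n\,Z_{j,n}}{\sqrt{\delta^2+n}}.
\]
By the Cauchy--Schwarz inequality, $|W_{j,n}|\le(\zeta^2+Z_{j,n}^2)^{1/2}$, and
the right side has the law of $V=(\zeta^2+Z^2)^{1/2}$.

Fix $\lambda\in(0,1)$, set $\theta=m_{i^*}-\lambda\Delta_i$, and choose $t_0$
with $q_{t_0}>\zeta$. If arm $i^*$ is unsampled at a time $t>t_0$, then
$Q_{i^*}^t=\mu_{i^*}^0+\sigma_0q_t>m_{i^*}$. After time $t_0$, therefore,
$Q_{i^*}^t<\theta$ requires a sample size $n\ge1$. Apply the two cases of
Appendix~A to the selections made after $t_0$. Using
$\sqrt{\delta^2+n}\ge\sqrt n$ and~\eqref{eq:count}, we obtain
\begin{equation}\label{eq:general}
\E[n_i^T]\le t_0+1+\frac{\sigma_s^2}{\Delta_i^2}
\bigg(\frac{\E[(V+q_T)^2]}{(1-\lambda)^2}
+\frac1{\lambda^2}\sum_{t=t_0+1}^T\E\big[(V-q_t)_+^2\big]\bigg).
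\end{equation}
By~\eqref{eq:quantile}, $\E[(V+q_T)^2]\le(2a+o(1))\log T$.

To bound the sum, let $p_t=(q_t^2-\zeta^2)^{1/2}$. The map
$x\mapsto(\zeta^2+x^2)^{1/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$,
and it sends $p_t$ to $q_t$. Hence $(V-q_t)_+\le(|Z|-p_t)_+$, and
\[
\E\big[(V-q_t)_+^2\big]
\le2\varphi(p_t)\int_0^\infty x^2e^{-p_tx}\,\mathrm dx
=\frac{4e^{\zeta^2/2}\varphi(q_t)}{p_t^3}.
\]
The expectation in~\eqref{eq:tail} is nonnegative, so
$\varphi(q_t)\le(q_t+1/q_t)\alpha_t$. Since $q_t\to\infty$ and $p_t/q_t\to1$, the
last display is $O(\alpha_t/q_t^2)=o(1/t)$. The sum in~\eqref{eq:general} is thus
$o(\log T)$. Divide~\eqref{eq:general} by $\log T$, let $T\to\infty$, and then
let $\lambda\to0$.
\end{proof}

\end{document}
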